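# Sharp length and gap thresholds for short segment identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ short signal segments are hidden in a long noisy sequence, and that each must be matched by exactly one detected segment of its own. The main theorem of Hao, Niu, Xiao and Zhang (2020) guarantees this for their 4S algorithm, but at a fixed noise level it needs gaps between segments that are polynomial in $K$. We show that 4S cannot avoid this, and we give a linear-time nonparametric algorithm for which logarithmic gaps suffice. We then find the best constants. For every noise density, the critical gap between long segments is $\log K$ divided by a Chernoff information. For standard Gaussian noise, minimal height $\nu$ and minimal gap $D\gg\log K$, the critical segment length in a long sequence is
$$2\nu^{-2}\min\Big\{\tfrac{2+\sqrt3}{4}\log K,\ \log (K/D)\Big\}.$$
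Both thresholds are attained from the ranks of the data, and no estimator can beat them.

## 1 Introduction

In copy number data, a gain or loss appears as a short run of measurements displaced from a common baseline. One sequence can carry many such runs. A detection method should report each of them once, without losing it, breaking it up or joining it to a neighbor. It should also be fast and should not depend on a particular noise law.

Circular binary segmentation (Olshen et al., 2004) is the usual tool. Jeng, Cai and Li (2010) found the Gaussian boundary for a small number of well separated segments, and Cai, Jeng and Li (2012) treated unknown noise through local medians. Kou (2017) obtained optimal constants for polylogarithmically many segments whose gaps far exceed their lengths. Arias-Castro et al. (2018) studied rank scans for one interval, and Verzelen et al. (2023) gave optimal rates for multiple change points. Jang and Walther (2024) and Davis and Walther (2026) obtained sharp Gaussian constants for a growing number of change points, under family-wise error and false discovery rate control respectively. For isolated short segments of length $L$ in a sequence of length $n$, their sufficient conditions on $\nu\sqrt L$ are, to first order, $\sqrt{2\log n}+\sqrt{2\log K}$ and $\sqrt{2\log(n/K)}+\sqrt{2\log K}$. These works control false discoveries, which brings in $n$.

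Hao, Niu, Xiao and Zhang (2020), henceforth HNXZ, separate the two tasks. Their Theorem 1 bounds the probability of identifying all segments and leaves false positives to a later step. Its conditions are therefore free of $n$. To our knowledge, the best possible conditions for this problem have not been determined.

We improve that theorem in three ways. First, under the same assumptions, we bound the failure probability of a linear-time algorithm by a quantity exponentially small in both the length and the gap. We also prove that 4S has no such bound. Second, we find the exact critical gap for every noise density. Third, when gaps are long, which is the case covered by HNXZ, we find the exact critical length for Gaussian noise. For a broad class of other densities and subpolynomial gaps, we find it within a factor of two.

## 2 Method

### 2.1 Notation and the main idea

We observe
$$X_j=\mu_j+\varepsilon_j,\qquad j=1,\dots,n, \tag{2.1}$$
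where the $\varepsilon_j$ are IID with density $f$ and distribution function $F$. The vector $\boldsymbol\mu$ equals $\nu_k$ on the *signal segment* $I_k$ and vanishes on the *background*, which is the complement of $\mathcal I=\bigcup_k I_k$. A *gap* is the stretch between two consecutive signal segments.

Let $\mathcal M$ be the class of $\boldsymbol\mu$ with at most $K$ segments, lengths in $[L,U]$, gaps of length at least $D$, and heights $|\nu_k|\ge\nu$. The heights may differ in size and sign.

An estimator is a set $\hat{\mathcal I}\subset[1,n]$, and its maximal intervals are the *estimated segments*. Following HNXZ, $\hat{\mathcal I}$ *identifies* $\mathcal I$ if each $I_k$ meets exactly one estimated segment and no estimated segment meets two signal segments.

The 4S algorithm calls position $j$ black if $|X_j|>c$ and white otherwise. Before its clean-up step, it joins consecutive black positions unless at least $d$ white ones separate them. Let $f$ be continuous and symmetric, and put $\beta=F(\nu)$. Theorem 1 of HNXZ states that 4S with $c=\nu$ fails to identify $\mathcal I$ with probability at most
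$$K\max\{\tfrac12(U-d+2),1\}\,2^{-\min\{d,L\}}+(K-1)\{1-(2\beta-1)^d\}^{\lfloor D/d\rfloor}. \tag{2.2}$$
The first term is small only if $d$ and $L$ exceed $\log_2K$. The second is then small only if $D$ exceeds $K^{-\log_2(2\beta-1)}$.

To identify $\mathcal I$, one has to cut the sequence in every gap and in no segment. The 4S algorithm cuts only at a white run, which is rare even in the background. Our first idea is to cut at windows that are *typical* of the background. Our second is to cut sparingly. A segment that looks like noise does no harm unless a cut lands on it or a neighboring segment also goes unnoticed.

### 2.2 Algorithm

Fix $w\le L$. A *window* is an interval of $w$ positions.

**Step 1: testing.** Declare each window *white* or not. Rule C below also uses a second test that declares some windows *black*.

**Step 2: screening.** Choose *candidates* among the white windows by one of three rules, where $s$ is a positive integer.

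- *Rule A.* Every white window is a candidate.
- *Rule B.* Let $Q=\lfloor D/2\rfloor$ and draw $\xi$ uniformly from $\{1,\dots,Q\}$. A white window is a candidate if its left end is congruent modulo $Q$ to one of $\xi,\xi+w,\dots,\xi+(s-1)w$.
- *Rule C.* A white window is a candidate if the two windows abutting it are white, and some black window is separated from it by at least $w$ and at most $3sw$ positions.

**Step 3: cutting.** Go through the candidates from left to right. Select a candidate as a *cut* unless it overlaps or abuts an earlier cut. Output the complement $\hat{\mathcal I}$ of the cuts.

We use two kinds of test. For the *sign test*, let $\beta\in(1/2,1)$, and write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws. Define $\tau\in(1/2,\beta)$ and $C>0$ by
$$C=\mathrm{kl}(\tau,1/2)=\mathrm{kl}(\tau,\beta).$$
A window is white if its fraction of positive observations lies in $(1-\tau,\tau)$.

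For the *rank test*, fix an integer $m\ge3$ and a number $\rho\ge0$. Give position $j$ the label $\lceil mR_j/n\rceil$, where $R_j$ is the rank of $X_j$. If $t_i$ is the frequency of label $i$ in a window $W$, put
$$T(W)=\sum_{i=1}^m t_i\log(mt_i).$$
Under Rule A, white means $T\le\rho+4/m$. Under Rules B and C, white means $T\le4/m$ and black means $T>\rho+4/m$.

The statistic $T$ is that of Hoeffding (1965), applied to rank labels. Collections of disjoint significant intervals are also used by Jang and Walther (2024), to count change points.

### 2.3 Theory: identification and optimality

All our guarantees rest on a deterministic lemma.

**Lemma 1.** *Suppose that (i) no candidate lies inside a signal segment, and (ii) every gap contains a candidate that does not start at its first position. Then $\hat{\mathcal I}$ identifies $\mathcal I$.*

**Theorem 1.** *Let $\boldsymbol\mu\in\mathcal M$, and use Rule A with a test that depends only on the observations in the window. Suppose that a background window is white with probability at least $p$, and a window inside a signal segment with probability at most $q$. Then identification fails with probability at most*
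$$K(U-w+1)q+(K-1)(1-p)^{\lfloor (D-1)/w\rfloor}. \tag{2.3}$$
*In particular, let $f$ be symmetric, $\beta=F(\nu)\in(1/2,1)$ and $D\ge2$. The sign test with $w=\min\{L,D-1\}$ fails with probability at most*
$$K(U+2)\exp\big(-C\min\{L,D-1\}\big). \tag{2.4}$$

Take $w=d\le L$ and call a window white when all its $|X_j|\le\nu$. Then (2.3) gives back (2.2), up to a factor of two in the first term and $D-1$ in place of $D$. The sign test reduces the required gap from a power of $K$ to order $\log(KU)$. A better analysis of 4S could not achieve this.

**Proposition 1.** *Let $\boldsymbol\mu$ have $K$ segments of height $\nu$ and length $L\ge2$, with gaps of length $D$. Suppose that $p_0=P(|\varepsilon_1|\le c)$ and $p_1=P(|\varepsilon_1+\nu|\le c)$ lie in $(0,1)$. Put $p_*=\min\{p_0,p_1\}$ and $\gamma=\log p_0/\log p_*$. For every $d$, 4S without clean-up identifies $\mathcal I$ with probability at most*
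$$\exp\{-(K-1)(1-p_1)^2p_*(2D)^{-1/\gamma}\}.$$

Thus 4S fails when $D=o(K^\gamma)$. For fixed Gaussian noise and fixed $\nu$, this includes $d=L=U=\lceil\log^2K\rceil$ and $D=\lceil\log^4K\rceil$, which satisfy the conditions of Corollary 1 in HNXZ. That corollary therefore needs a further assumption, for example that $(2\beta-1)^d$ stays away from zero. By (2.4), the sign test is consistent under its conditions as stated, for any fixed $\beta$.

We turn to the best constants. From now on $f$ is any fixed density, $\nu>0$ is fixed, and
$$K\to\infty,\qquad \log U=o(\log K),\qquad KU=o(n). \tag{2.5}$$
An estimator is *consistent* if $\inf_{\mathcal M}P(\hat{\mathcal I}\text{ identifies }\mathcal I)\to1$. Identification is *impossible* if this infimum tends to $0$ for every estimator, even a randomized one that knows $f$ and $\mathcal M$.

Write $f_u=f(\cdot-u)$. For $0<\theta<1$, put $\psi_u(\theta)=-\log\int f^{1-\theta}f_u^{\theta}$, and define
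$$B=\inf_{|u|\ge\nu}\sup_\theta\psi_u(\theta),\qquad H(\rho)=\inf_{|u|\ge\nu}\sup_\theta\frac{\psi_u(\theta)-(1-\theta)\rho}{\theta}.$$
These are the least favorable Chernoff information and Hoeffding exponent (Chernoff, 1952; Blahut, 1974). We have $B>0$, since $\psi_u(1/2)$ is positive for $u\ne0$, continuous in $u$, and tends to infinity with $|u|$. For $N(0,1)$ noise,
$$B=\nu^2/8,\qquad H(\rho)=(\nu/\sqrt2-\sqrt\rho)_+^2. \tag{2.6}$$

Ranks make the tests dependent. The next lemma shows that their error probabilities still multiply.

**Lemma 2.** *Fix finitely many pairs $(\rho,h)$ with $\rho\ge0$ and $h<H(\rho)$. Assign costs to events as follows:*

- *$\{T(W)>\rho+4/m\}$ costs $e^{-w(\rho+1/m)}$ if $W$ lies in the background;*
- *$\{T(W)\le\rho+4/m\}$ costs $e^{-wh}$ if $W$ lies in a signal segment.*

*For every sufficiently large fixed $m$, there is an event $\mathcal E$ depending only on the noise, with $P(\mathcal E)\to1$, that has the following property. If $w$ is large enough and $KU\le n/(2m^2)$, the probability that $\mathcal E$ and any collection of these events on disjoint windows all occur is at most the product of their costs.*

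**Theorem 2.** *Assume (2.5), fix $\lambda>0$, and let $w=\lfloor\lambda\log K\rfloor\le L$. With a sufficiently large fixed $m$, the rank algorithm is consistent in each of the following cases.*

*(a) Rule A with $\rho=1/(s\lambda)$, if $D>sw$ for a fixed integer $s$ and $\lambda H(\rho)>1$.*

*(b) Rule B with a fixed $s>m/\lambda$, if $D/\log K\to\infty$, $D\ge K^\delta$ for a fixed $\delta\ge0$, and $\lambda H(0)+\delta>1$.*

*(c) Rule C with a fixed $s>m/\lambda$, if $D/\log K\to\infty$, $\lambda\{H(0)+\rho\}>1$ and $2\lambda H(\rho)>1$.*

Our two main results show that these conditions cannot be improved.

**Theorem 3 (critical gap).** *Assume (2.5) and $B<\infty$, and fix $\epsilon\in(0,1)$.*

*(i) If $\min\{L,D\}\ge(1+\epsilon)B^{-1}\log K$, the rank algorithm with Rule A is consistent.*

*(ii) If $D\le(1-\epsilon)B^{-1}\log K$ and $U\ge2L+D$, identification is impossible.*

The condition $U\ge 2L+D$ says that two segments and the gap between them could pass for one segment.

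**Theorem 4 (critical length).** *Let the noise be $N(0,1)$. Assume (2.5), $n\ge K^2$, $U>L$, and*
$$L/\log K\to\lambda\in(0,\infty),\qquad D/\log K\to\infty,\qquad \log D/\log K\to\delta\in[0,1). \tag{2.7}$$
*Put*
$$J=\frac{\lambda\nu^2}{2},\qquad J^*=\min\Big\{\frac{2+\sqrt3}{4},\ 1-\delta\Big\}.$$
*If $J>J^*$, the rank algorithm with Rule B or C is consistent. If $J<J^*$, identification is impossible.*

The constant $(2+\sqrt3)/4\approx0.933$ is less than one. So all segments can be identified even though a polynomial number of them look like pure noise. Lengthening the gaps from just above $\log K$ to $K^{(2-\sqrt3)/4}$ does not change the threshold.

The assumption $U>L$ is needed. If $U=L\ge2$, keeping every $L$th position identifies $\mathcal I$ without any data.

**Proposition 2.** *Assume the conditions of Theorem 4 with $\delta=0$, but let $f$ be any density with $\int f^2/f_u<\infty$ for all $u$. Then $H(0)=\inf_{|u|\ge\nu}\int f\log(f/f_u)$. The rank algorithm is consistent if $\lambda H(0)>1$, and identification is impossible if $\lambda H(0)<1/2$.*

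This covers Laplace, logistic and Student noise, including Cauchy noise.

### 2.4 Implementation

Repeated linear-time selection (Blum et al., 1973) gives the labels in $O(n\log m)$ operations. Moving a window by one position changes at most two label counts, so $T$ is updated in constant time. Cumulative counts of black windows answer each query of Rule C in constant time. For fixed $m$, every version therefore runs in $O(n)$ operations.

In Theorem 3, the threshold is $\rho=1/\lambda\approx(\log K)/w$, which does not involve $f$ or $\nu$. They affect only how large $w$ and $m$ must be. In Rule C, the best $\rho$ does depend on $f$ and $\nu$.

## 3 Numerical examples

The table evaluates the formulas of Section 2.3 for $N(0,1)$ noise, to first order as $K\to\infty$. The entries are not simulation results.

| | $\nu=1$ | $\nu=2$ |
|---|---|---|
| Gap needed by 4S with $c=\nu$ (Proposition 1) | $K^{0.516}$ | $K^{0.067}$ |
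| Gap and length sufficient for the sign test | $13.8\log K$ | $4.46\log K$ |
| Critical gap (Theorem 3) | $8\log K$ | $2\log K$ |
| Length required by (2.2) | $1.44\log K$ | $1.44\log K$ |
| Critical length when $D$ equals the gap in the first row | $0.97\log K$ | $0.47\log K$ |
| Critical length when $\log K\ll D=K^{o(1)}$ | $1.87\log K$ | $0.47\log K$ |

## 4 Discussion

We have worked with the criterion of HNXZ, which does not restrict false positives. This is why our thresholds lie below those for false discovery control. With Rules B and C, the estimated segments may also be much longer than the true ones.

Under Rule A, a clean-up step is available: delete every estimated segment that meets only white windows. When the conditions of Lemma 1 hold, this deletes no true positive. Estimated segments are $w$ positions apart, so each window meets at most one of them. Hence the number of survivors disjoint from $\mathcal I$ is at most $2K$, one for each flank of a segment, plus the number of non-white background windows. For the sign test its expectation is at most $2K+2ne^{-Cw}$.

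Two questions remain open. One is the exact critical length for non-Gaussian noise. The other is the exact boundary when $D$ is a constant multiple of $\log K$ and $L<B^{-1}\log K$. There Theorem 2(a) gives a sufficient condition. For Gaussian noise and $D\approx sL$ with $s$ an integer, it reads $L^{-1/2}+D^{-1/2}<\nu/\sqrt{2\log K}$. We do not claim that this is necessary for $s>1$.

## 5 Appendix

**Proof of Lemma 1.** Cuts have length $w\le L$ and do not abut. If $I_k$ were covered by cuts, it would therefore equal one of them, contrary to (i). If $I_k$ met two estimated segments, a cut between them would lie inside $I_k$, again contrary to (i). So $I_k$ meets exactly one estimated segment.

In a given gap, take the candidate from (ii), with left end $a$. Either it is selected, or an earlier cut contains $a-1$. In both cases the gap contains a position outside $\hat{\mathcal I}$. So no estimated segment meets two signal segments. $\square$

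**Proof of Theorem 1.** At most $K(U-w+1)$ windows lie inside signal segments. Each gap, without its first position, contains $\lfloor(D-1)/w\rfloor$ disjoint windows, and their tests are independent. Lemma 1 and the union bound give (2.3).

For the sign test, an observation is positive with probability $1/2$ in the background. In a segment, this probability is at least $\beta$ or at most $1-\beta$. The binomial Chernoff bound gives $1-p\le2e^{-Cw}$ and $q\le e^{-Cw}$, and (2.4) follows. $\square$

**Proof of Proposition 1.** Suppose first that $d>D$ or $Dp_0^d\le1/2$. A given gap then has no white run of length $d$ with probability at least $1/2$. If the two positions bordering it are also black, two segments are merged. These $K-1$ events are independent, and each has probability at least $(1-p_1)^2/2$. This suffices because $\gamma\le1$.

Otherwise $d\le D$ and $p_*^d=p_0^{d/\gamma}>(2D)^{-1/\gamma}$. If $L\ge d+2$, then $I_k$ is split when it begins with one black position, $d$ white ones and another black one. If $L\le d+1$, then $I_k$ is missed when the $\max\{L,d\}$ positions starting at its left end are all white. In either case the event has probability at least $(1-p_1)^2p_*^{d+1}$. For $k\le K-1$ these events involve disjoint positions, and the bound follows. $\square$

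**Proof of Lemma 2.** *Step 1: removing the dependence.* Let $\mathcal E$ be the event that the empirical distribution function of the noise is uniformly within $1/(2m^2)$ of $F$. Then $P(\mathcal E)\to1$ by the Glivenko–Cantelli theorem. The empirical distribution functions of the data and of the noise differ by at most $KU/n$. So on $\mathcal E$ we have $|R_j/n-F(X_j)|\le m^{-2}$ for all $j$, and label $i$ at position $j$ implies
$$F(X_j)\in A_i:=\big[(i-1)/m-m^{-2},\ i/m+m^{-2}\big].$$

Let $G_u$ be the law of $F(\varepsilon_1+u)$, and put $q_i(u)=G_u(A_i)$. By independence of the $X_j$, the probability that $\mathcal E$ occurs and given positions $j$ carry given labels $y_j$ is at most $\prod_j q_{y_j}(\mu_j)$. It is therefore enough to consider one window and to bound the sum of these products over the label strings in the event.

*Step 2: approximating $\psi_u$.* Put $a_m(u,\theta)=m^{-1}\sum_i\{mq_i(u)\}^\theta$. We claim that for fixed $\theta\in(0,1)$,
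$$a_{m_l}(u_l,\theta)\to e^{-\psi_u(\theta)}\quad\text{if } m_l\to\infty \text{ and } u_l\to u\in[-\infty,\infty], \tag{5.1}$$
where the limit is $0$ for infinite $u$.

Write $a_m(u,\theta)=\int_0^1\phi_{m,u}^\theta$, where $\phi_{m,u}(v)=mG_u(A_{\lceil mv\rceil})$. No point lies in more than two of the $A_i$, so $\int\phi_{m,u}\le2$.

First fix a finite $u$. The map $F$ sends $\{f=0\}$ to a null set, so the absolutely continuous part of $G_u$ has density $g_u=(f_u/f)\circ F^{-1}$. Lebesgue's differentiation theorem gives $\phi_{m,u}\to g_u$ almost everywhere. Since $\theta<1$, the functions $\phi_{m,u}^\theta$ are uniformly integrable. Hence
$$a_m(u,\theta)\to\int_0^1 g_u^\theta=\int f^{1-\theta}f_u^\theta.$$
By Jensen's inequality, $|a_m(u,\theta)-a_m(u',\theta)|\le(2\|f_u-f_{u'}\|_1)^\theta$. Translation is continuous in $L^1$, so (5.1) holds for finite $u$.

For infinite $u$, take $\eta\in(0,1/4)$ and split the integral at $2\eta$ and $1-2\eta$. For large $l$, Hölder's inequality gives
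$$a_{m_l}(u_l,\theta)\le\{2G_{u_l}([\eta,1-\eta])\}^\theta+2^\theta(4\eta)^{1-\theta}.$$
The first term tends to $0$, and $\eta$ is arbitrary. This proves (5.1).

It follows that for all large $m$ and all $|u|\ge\nu$, some $\theta$ satisfies
$$-\log a_m(u,\theta)\ge(1-\theta)\rho+\theta h+5/m. \tag{5.2}$$
Indeed, a sequence of counterexamples $(m_l,u_l)$ would have a subsequence along which $u_l\to u\in[-\infty,\infty]$. By (5.1), $\psi_u(\theta)\le(1-\theta)\rho+\theta h$ for every $\theta$. Then $u$ is finite and $H(\rho)\le h$, a contradiction.

*Step 3: counting strings.* We use the method of types (Cover and Thomas, 2006, Chapter 11). For large $w$ there are at most $(w+1)^m\le e^{w/m}$ frequency vectors $t$. At most $\exp(-w\sum_i t_i\log t_i)$ strings have frequency vector $t$. On a window of height $u$, they contribute at most $e^{-wS}$ in total, where $S=\sum_it_i\log\{t_i/q_i(u)\}$.

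In the background, $q_i(0)\le(1+2/m)/m$, so $S\ge T-2/m$. Summing over all $t$ with $T>\rho+4/m$ gives the first cost.

In a signal segment, the log-sum inequality gives $\theta S+(1-\theta)T\ge-\log a_m(u,\theta)$. With $\theta$ from (5.2), the condition $T\le\rho+4/m$ implies $S\ge h+1/m$. Summing over $t$ gives the second cost. $\square$

**Proof of Theorem 2.** In each case we use Lemma 2 to bound the probability that $\mathcal E$ occurs and a condition of Lemma 1 fails. The bounds are uniform over $\mathcal M$.

(a) Choose $h<H(\rho)$ with $\lambda h>1$. Condition (i) fails with probability at most $KUe^{-wh}$. Each gap contains $s$ disjoint windows after its first position, so (ii) fails with probability at most $Ke^{-sw(\rho+1/m)}$. Both bounds tend to $0$, since $sw\rho=\log K-O(1)$.

(b) Choose $h_0<H(0)$ with $\lambda h_0+\delta>1$. A given window meets the congruence condition with probability at most $s/Q$, independently of the data. So (i) fails with probability at most $KU(s/Q)e^{-wh_0}\to0$.

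For large $K$ we have $sw\le Q$. One of the positions $2,\dots,Q+1$ of each gap is congruent to $\xi$, and the $s$ consecutive windows starting there lie in the gap. So (ii) fails with probability at most $Ke^{-sw/m}\to0$.

(c) Since $H(0)\ge H(\rho)$, we can choose $h_0<H(0)$ and $h<H(\rho)$ with
$$\lambda(h_0+\rho)>1,\qquad 2\lambda h_0>1,\qquad 2\lambda h>1.$$
For large $K$ we have $(3s+1)w\le D$.

Suppose that a candidate $W$ lies in $I_k$, and let $W'$ be a black window that qualifies it. If $W'$ meets $I_k$, then the white window abutting $W$ on that side also lies in $I_k$. If $W'$ does not meet $I_k$, it lies within $D$ positions of $I_k$ and so in the background. There are at most $6sw$ possible $W'$ for each $W$. Hence (i) fails with probability at most
$$KUe^{-2wh_0}+6sw\,KUe^{-w(h_0+\rho)}\to0.$$

Now consider the gap between $I_k$ and $I_{k+1}$. The last window of $I_k$ and the first window of $I_{k+1}$ both fail to be black with probability at most $e^{-2wh}$. Next to each of these two windows, divide the nearest $3sw$ positions of the gap into $s$ triples of windows. The probability that none of these $s$ triples is entirely white is at most $(3e^{-w/m})^s$. If one of the two end windows is black and one of its triples is white, the middle window of that triple is a candidate as required in (ii). Hence (ii) fails with probability at most
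$$Ke^{-2wh}+2K(3e^{-w/m})^s\to0.\qquad\square$$

The lower bounds use a standard product prior. Place $\lfloor K/2\rfloor$ intervals of equal length, called *zones*, with $D$ background positions between consecutive ones. Independently in each zone, draw a pattern $\sigma$ of at most two segments from a finite list, with probability $\pi_\sigma$. Let $p_\sigma$ be the density of the zone's data under $\sigma$, and put
$$e=\int\min_{\hat{\mathcal I}}\ \sum_{\sigma\text{ not identified by }\hat{\mathcal I}}\pi_\sigma p_\sigma(x)\,dx.$$

**Lemma 3.** *Under this prior, every estimator identifies $\mathcal I$ with probability at most $(1-e)^{\lfloor K/2\rfloor}$.*

**Proof.** An output that identifies $\mathcal I$ identifies the pattern of each zone taken alone. Given the data and any randomization, the output is fixed and the patterns are independent. The pattern of zone $z$ is identified with conditional probability at most $1-e_z$, where $e_z$ is the least posterior error probability over all outputs. The $e_z$ depend on different zones, so they are independent, and each has mean $e$. Take the expectation of $\prod_z(1-e_z)$. $\square$

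**Proof of Theorem 3.** (i) Take $\lambda=(1+\epsilon/2)/B$ and $1/\lambda<B'<B$. For each $|u|\ge\nu$, some $\theta$ has $\psi_u(\theta)\ge B'$. For this $\theta$,
$$\frac{\psi_u(\theta)-(1-\theta)/\lambda}{\theta}\ge\frac1\lambda+\frac{B'-1/\lambda}{\theta}\ge B'.$$
Thus $\lambda H(1/\lambda)>1$, and Theorem 2(a) applies with $s=1$.

(ii) Fix $|u|\ge\nu$ with $\sup_\theta\psi_u(\theta)<(1+\epsilon)B$. Use zones of length $2L+D$, which fit because $KU=o(n)$. There are two equally likely patterns of height $u$. One is the whole zone. The other consists of its first $L$ and last $L$ positions.

An output that identifies the second pattern has two estimated segments meeting the zone, so it does not identify the first. Hence $e\ge\omega_D/2$, where
$$\omega_r=\int\min\Big\{\prod_{j\le r}f(x_j),\ \prod_{j\le r}f_u(x_j)\Big\}\,dx.$$
The sequence $\omega_r$ is nonincreasing, and $-r^{-1}\log\omega_r\to\sup_\theta\psi_u(\theta)$ by the theorem of Chernoff (1952). Therefore $Ke\ge K^{\epsilon^2-o(1)}\to\infty$, and Lemma 3 applies. $\square$

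**Proof of Theorem 4.** Put $\kappa=(2+\sqrt3)/4$. The function $J+(\sqrt J-2^{-1/2})_+^2$ is strictly increasing, and it equals $1$ at $J=\kappa$.

*Sufficiency.* All the inequalities below are strict, so they survive a slight decrease of $\lambda$, and of $\delta$ if $\delta>0$. We may thus assume $\lfloor\lambda\log K\rfloor\le L$ and $D\ge K^\delta$. By (2.6), $\lambda H(\rho)=(\sqrt J-\sqrt{\lambda\rho})_+^2$. If $J>1-\delta$, Theorem 2(b) applies. If $J>\kappa$, take $\lambda\rho$ slightly below $(\sqrt J-2^{-1/2})^2$. Then $J+\lambda\rho>1$ and $2\lambda H(\rho)>1$, so Theorem 2(c) applies.

*Necessity.* Let $J<\min\{\kappa,1-\delta\}$. Choose $g\in(0,J)$ slightly above $(\sqrt J-2^{-1/2})_+^2$, so that
$$2(\sqrt J-\sqrt g)^2<1,\qquad J+\max\{g,\delta\}<1. \tag{5.3}$$
Let $M=\lceil K^g\rceil$. A zone consists of $M$ slots of length $L$, then $D$ further positions, then $M$ more slots. Its length is $Z=2ML+D=K^{\max\{g,\delta\}+o(1)}$, so the zones fit because $n\ge K^2$. The pattern is of one of two kinds, each with probability $1/2$.

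- A *pair* consists of one uniformly chosen slot on each side, both with height $\nu$.
- A *single* is chosen uniformly among the at most $2Z$ intervals of length $L$ or $L+1$ in the zone. Its height is $\pm\nu$ with a fair sign.

Every resulting $\boldsymbol\mu$ lies in $\mathcal M$.

We first show that *an output that identifies some pair fails on some single, whichever its sign*. Such an output has two different estimated segments meeting the zone. So there is an interval $[a,b]$ disjoint from $\hat{\mathcal I}$ such that $a-1$ and $b+1$ belong both to $\hat{\mathcal I}$ and to the zone. If $b-a+1\ge L$, a single of length $L$ inside $[a,b]$ is missed. Otherwise some single of length $L+1$ contains $[a-1,b+1]$ and is split.

Let $P_0$ be the law of a zone of pure noise, with expectation $E_0$. Let $\Lambda$ be the largest likelihood ratio of a pair with respect to $P_0$. For an interval $I$, the likelihood ratio of the single on $I$, averaged over the sign, is
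$$e^{-\nu^2|I|/2}\cosh\Big(\nu\sum_{j\in I}X_j\Big)\ge e^{-\nu^2(L+1)/2},$$
whatever the data. Every output fails either on the pair attaining $\Lambda$ or on a single. Therefore
$$e\ge E_0\min\Big\{\frac{\Lambda}{2M^2},\ \frac{e^{-\nu^2(L+1)/2}}{4Z}\Big\}. \tag{5.4}$$

The second entry equals $K^{-J-\max\{g,\delta\}+o(1)}$. Under $P_0$, the largest of the $M$ slot sums on either side is $\{1+o_P(1)\}\sqrt{2L\log M}$. The likelihood ratio of that slot is thus $K^{2\sqrt{Jg}-J+o_P(1)}$, and
$$\Lambda/M^2=K^{-2(\sqrt J-\sqrt g)^2+o_P(1)}.$$
By (5.3) and (5.4), $Ke\to\infty$, and Lemma 3 applies. $\square$

**Proof of Proposition 2.** Under $f$, the variable $\log(f/f_u)$ has a finite moment generating function on $[-1,1]$. So $\psi_u$ extends to a concave function with $\psi_u(0)=0$ and $\psi_u'(0)=\Delta_u:=\int f\log(f/f_u)$. This gives the formula for $H(0)$. Sufficiency follows from Theorem 2(b) with $\delta=0$.

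For necessity, fix $|u|\ge\nu$ and $\eta>0$ with $2(\lambda\Delta_u+\eta)<1$. Use the zones of the preceding proof with $M=1$ and all heights equal to $u$, so that $Z=K^{o(1)}$. By the Chernoff bound, a given interval of length $L$ or $L+1$ has likelihood ratio below $K^{-\lambda\Delta_u-\eta}$ with $P_0$-probability at most $K^{-\eta'}$, for some $\eta'>0$. With $P_0$-probability tending to one, this happens for none of the at most $2Z$ such intervals. Every output fails on the pair or on a single, so, as in (5.4), $e\ge K^{-2(\lambda\Delta_u+\eta)-o(1)}$. Hence $Ke\to\infty$, and Lemma 3 applies. $\square$
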